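# Kriging without coordinates: a sharp threshold for spatial semi-functional partial linear regression with separable Gaussian curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel, $k$NN and local linear estimators used in spatial semi-functional partial linear regression ignore the positions of the sites. We determine how well any predictor with this property can perform. The curves are recorded at $d$ points and form a separable Gaussian field. The errors form an independent Gaussian field whose correlation is a function of that of the curves. Both spatial spectral densities are bounded above and away from zero, and the sites are a stationary subset of a lattice, observed in a box of $n$ nodes. If $(\log n)/d\to\tau$, then, for all but countably many $\tau\in(0,\infty)$, the smallest prediction error converges to the mean kriging variance of an explicit cluster of sites. Given consistent pilot estimators and the function linking the two correlations, a local linear-$k$NN type predictor with jointly selected neighbors approaches this limit as $k\to\infty$. On the full lattice the transition is all-or-nothing, and it occurs at the Szegő integral $J=-\frac12\int\log f$ of the spectral density of the curves. For $\tau>J$, no predictor improves asymptotically on the noise variance. For $\tau<J$, one can predict as well as by kriging with known coordinates.

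**Mathematics Subject Classification (2020).** 62M30, 62G08, 62R10, 60G25, 62B10

**Keywords.** Functional data analysis, $k$NN estimation, local linear estimation, kriging, cross-validation, phase transition

## 1. Introduction

The semi-functional partial linear regression (SFPLR) model of Aneiros-Pérez and Vieu [1] explains a scalar response by a vector and a curve:

$$Y=X^T\beta+g(Z)+\varepsilon. \tag{1.1}$$

Benallou et al. [5] studied its kernel estimation from spatial data, and Kedir et al. [16] combined local linear fitting with $k$ nearest neighbors for independent data. Baouche, Benchikh, Fetitah and Guendouzi [4] carried this combination to random fields on a lattice. See also Bouka [6] for spatial functional $k$NN regression. These works treat spatial dependence as a nuisance in the estimation of the regression function. A predictor that learns this function and nothing else has limiting error $\sigma^2=\operatorname{Var}\varepsilon$.

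In [4], however, the methods are tuned and ranked by their error at held-out sites. There $\sigma^2$ is not a lower bound, because the errors at nearby sites are informative. Indeed, Table 1 of [4] reports errors as small as $0.063$ when $\sigma^2=0.1$. Kriging exploits nearby errors, but it needs coordinates, and the estimators of [4] use none. This raises two questions. How much of the gain from kriging can be obtained from the curves alone? Is a local linear fit on a few neighbors the right way to obtain it?

We answer both questions for separable Gaussian curves recorded at $d$ points, under the hypotheses of Section 3.

* Theorem 3.1 gives the limit of the smallest prediction error among all predictors that ignore the coordinates. It covers every stationary design on the lattice, including leave-one-out validation and random learning/test splits, outside a countable set of values of $\lim(\log n)/d$.
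* Theorem 3.2 shows that a local linear-$k$NN type predictor approaches this limit without knowing the spatial correlation of the curves. Its neighbors are chosen as a group.
* Theorem 3.3 shows that, on the full lattice, the limit jumps from $\sigma^2$ to the full kriging variance at $d=(\log n)/J$. At the same point the spatial neighbors of a typical curve become identifiable (Corollary 3.4).
* Theorem 3.5 shows that ordinary nearest neighbors, for the angle between standardized curves, can miss the whole gain.

It is well known empirically that random validation can be optimistic for spatial data [21], and that rich covariates encode location [24]. The preprint [25] proves that random folds are inconsistent for an interpolating rule. In the opposite direction, [10, 14] show that certain unordered dependent samples are close to independent samples when the dependence per observation is bounded.

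The closest sharp results concern planted structures. Dai, Cullina and Kiyavash [9] showed that $n$ independent pairs of Gaussian vectors can be almost entirely re-matched when the mutual information of a pair exceeds $\log n$, and that this threshold is sharp. Hidden cycles and neighbor graphs are recovered from independent edge weights in [2, 11]. Lee et al. [17] obtain a limiting error curve for subgraphs planted in an Erdős–Rényi graph. In our problem the data sit on the vertices and all sites may be correlated, and the threshold is in general not determined by any single pair. To our knowledge, neither the threshold nor the limiting error was known.

Several tools are borrowed. The sets called rigid below are defined through the multivariate mutual information of [7, 8], and Lemma A.2 belongs to the theory of principal partitions [7, 18]. Empirical versions of this quantity were used for clustering images in [19]. Reconstructing a point linearly from its neighbors is the first step of locally linear embedding [22]. Our lower bound uses an "area" argument of the kind found in [20].

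Section 2 presents the model and the predictor. Section 3 contains the hypotheses and the results, and Section 4 works out three examples. The proofs are in the Appendix.

## 2. The model and the joint local linear-$k$NN predictor

Let $\mathcal I_{\mathbf n}=\{1,\dots,n_1\}\times\dots\times\{1,\dots,n_N\}$ and $n=n_1\cdots n_N$. Limits are taken as $\min_a n_a\to\infty$. The design is a stationary random set $\mathcal X\subset\mathbb Z^N$ with a fixed law and $q=P(0\in\mathcal X)>0$. At the sites of $V=\mathcal X\cap\mathcal I_{\mathbf n}$ we observe $(Y_i,X_i,Z_i)$, where

$$Y_i=m(X_i,Z_i)+\varepsilon_i,\qquad m(x,z)=x^T\beta+g(z). \tag{2.1}$$

Here $Z_i\in\mathbb R^d$ is the curve as recorded, through $d$ time points or $d$ basis coefficients. Both $d$ and $m$ may depend on $\mathbf n$.

A predictor is **coordinate-free** if $\widehat Y_i$ is a measurable function, the same for all $i$, of $(X_i,Z_i)$ and of the unordered learning sample $\{(Y_j,X_j,Z_j):j\in V\setminus\{i\}\}$. The function may depend on $\mathbf n$ and on all parameters of the model. The four estimators compared in [4] are coordinate-free, including their cross-validated smoothing parameters.

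Let the target site $s$ be uniform on $\mathcal I_{\mathbf n}$ and independent of everything else. Statements involving $s$ are conditional on $s\in\mathcal X$. Put

$$\mathrm{MSE}(\widehat Y)=E(Y_s-\widehat Y_s)^2=\frac1{qn}E\sum_{i\in V}(Y_i-\widehat Y_i)^2,\qquad \mathcal R_{\mathbf n}=\inf_{\widehat Y\text{ coordinate-free}}\mathrm{MSE}(\widehat Y). \tag{2.2}$$

For $\mathcal X=\mathbb Z^N$, the MSE is the expected leave-one-out criterion. If $\mathcal X$ retains each node independently with probability $q$, it is the error at a test site after a random split with learning fraction $q$.

We now construct a predictor. Let $\widehat m$ and $\widehat\Gamma$ be pilot estimators of $m$ and of the covariance matrix of a curve, and set $\widehat R_{ij}=d^{-1}Z_i^T\widehat\Gamma^{-1}Z_j$. For a partition $\mathcal P$ of a set $B$ of observations into $|\mathcal P|$ blocks, let

$$\widehat W(\mathcal P)=\frac12\log\frac{\prod_{A\in\mathcal P}\det\widehat R_A}{\det\widehat R_B}, \tag{2.3}$$

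where subscripts denote principal submatrices. This is Wilks' statistic for independence of the blocks [23].

Fix an integer $1\le k<d$. Call $B$ **admissible** if $s\in B\subset V$, $|B|\le k+1$, and

$$\widehat W(\mathcal P)\ge(|\mathcal P|-1)\Big(\frac{\log n}{d}+\frac1k\Big)\quad\text{for every partition }\mathcal P\text{ of }B. \tag{2.4}$$

The set $\{s\}$ is always admissible. Let $\psi$ be the function in (A3) below. Choose $(\widehat B,\widehat\lambda)$ to minimize

$$\widehat Q(B,\lambda)=\sum_{i,j\in B}\lambda_i\lambda_j\,\psi(\widehat R_{ij})$$

over admissible $B$ and weights with $\lambda_s=-1$ and $\sum_{j\ne s}|\lambda_j|\le k$. Ties are broken measurably, using the curves only. The predictor is

$$\widehat Y^{(k)}_s=\widehat m(X_s,Z_s)+\sum_{j\in\widehat B\setminus\{s\}}\widehat\lambda_j\big(Y_j-\widehat m(X_j,Z_j)\big). \tag{2.5}$$

When curves and errors have the same spatial correlation, $\psi(x)=x$. Then $\widehat Q$ is the squared distance from $Z_s$ to $\sum_{j\ne s}\lambda_jZ_j$. If the bound on the weights is inactive, the sum in (2.5) is the value at $Z_s$ of the minimum-norm linear fit of the residuals on the neighboring curves. In this sense (2.5) is a local linear-$k$NN predictor, with all $d$ coordinates serving as locating functions.

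## 3. Hypotheses and the theoretical results

We write $D(\cdot\|\cdot)$ for relative entropy. Spectral densities are taken on $[0,1]^N$, so that the spectral density of a correlation function has integral one.

**Technical assumptions**

**(A1)** The fields $(Z_i)$ and $(\varepsilon_i)$ on $\mathbb Z^N$ are centered and Gaussian, with
$$\operatorname{Cov}(Z_i,Z_j)=r(i-j)\Gamma,\qquad \operatorname{Cov}(\varepsilon_i,\varepsilon_j)=\sigma^2r_\varepsilon(i-j).$$
The matrix $\Gamma$ is positive definite. The variance $\sigma^2>0$ and the correlation functions $r,r_\varepsilon$ do not depend on $\mathbf n$. Their spectral densities $f,f_\varepsilon$ take values in $[c_0,1/c_0]$ for some $c_0>0$.

**(A2)** We have $X_i=h(Z_i,U_i)$ for a measurable $h$ and a stationary field $U$. The law of $(U_i)_{i\in\mathcal I_{\mathbf n}}$ has relative entropy $O(n)$ with respect to the product of its marginals. The objects $\mathcal X,Z,U,\varepsilon$ are independent.

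**(A3)** We have $r_\varepsilon=\psi\circ r$ for a continuous $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$.

**(A4)** The ratio $(\log n)/d$ converges to $\tau\in[0,\infty]$.

**(A5)** The pilots are symmetric functions of the learning sample. The matrix $\widehat\Gamma$ is positive definite, depends on the curves only, and satisfies $\|\Gamma^{-1/2}\widehat\Gamma\Gamma^{-1/2}-\mathrm{Id}\|_{\rm op}\to0$ in probability. The difference $\widehat m-m$ is bounded by a constant, and $(\widehat m-m)(X_{s+l},Z_{s+l})\to0$ in probability for each fixed $l$.

The spectral condition in (A1) holds for the exponential, Matérn and Gaussian correlations on the lattice. Nothing is assumed about the eigenvalues of $\Gamma$ beyond positivity. In (A2), $U$ may for instance be i.i.d. or finite-valued. Assumption (A3) holds if $r_\varepsilon=r$. It also holds if both correlations are isotropic and $r$ is strictly decreasing. Assumption (A5) asks for no rate, and it is trivially true for $\widehat m=m$ and $\widehat\Gamma=\Gamma$.

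Let $R=(r(i-j))_{i,j}$, and define $W(\mathcal P)$ by (2.3) with $R$ in place of $\widehat R$. For $t>0$, call a finite nonempty set $B\subset\mathbb Z^N$ **$t$-rigid** if

$$W(\mathcal P)\ge t\,(|\mathcal P|-1)\quad\text{for every partition }\mathcal P\text{ of }B.$$

Informally, $dW(\mathcal P)$ is the evidence that the blocks belong together, and each additional block costs $\log n$ to locate in the sample.

Let $\mathcal C_t$ be the union of all $t$-rigid subsets of $\mathcal X$ that contain $0$. For a deterministic set $S$, let $\operatorname{kv}(S)=\operatorname{Var}(\varepsilon_0\mid\varepsilon_j,\ j\in S\setminus\{0\})$ be the kriging variance. Define

$$v(t)=E\big[\operatorname{kv}(\mathcal C_t)\mid 0\in\mathcal X\big]. \tag{3.1}$$

The function $v$ is nondecreasing, so it has at most countably many discontinuities. Our main result identifies it as the limiting error.

**Theorem 3.1.** *Assume (A1)–(A4). Then $\liminf\mathcal R_{\mathbf n}\ge v(t)$ for every $0<t<\tau$, and $\limsup\mathcal R_{\mathbf n}\le v(t)$ for every $t>\tau$. In particular, if $\tau\in(0,\infty)$ is a continuity point of $v$, then*
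$$\mathcal R_{\mathbf n}\longrightarrow v(\tau).$$

The upper bound is achieved by (2.5).

**Theorem 3.2.** *Assume (A1)–(A5) and $\tau<\infty$. Then*
$$\limsup_{k\to\infty}\ \limsup_{\mathbf n\to\infty}\ \mathrm{MSE}(\widehat Y^{(k)})\le\lim_{t\downarrow\tau}v(t).$$

On the full lattice, the answer involves two classical constants of prediction theory:

$$J=-\frac12\int\log f,\qquad \sigma_K^2=\sigma^2\Big(\int\frac1{f_\varepsilon}\Big)^{-1}.$$

By Kolmogorov's formula (see [13]), $\sigma_K^2=\operatorname{kv}(\mathbb Z^N)$. This is the error of kriging when $m$, the coordinates and all other responses are known.

**Theorem 3.3.** *Assume (A1), (A2) and (A4).*

*(i) If $\tau>J$, then $\mathcal R_{\mathbf n}\to\sigma^2$ for every design.*

*(ii) If $\tau<J$, (A3) holds and $\mathcal X=\mathbb Z^N$, then $\mathcal R_{\mathbf n}\to\sigma_K^2$.*

*(iii) If $\tau<J$, (A3) holds and the errors are not white noise, then $\limsup\mathcal R_{\mathbf n}<\sigma^2$ for a random split with any learning fraction $q>0$.*

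The same threshold governs the recovery of the local geometry.

**Corollary 3.4.** *Assume (A1) and (A4), with $\mathcal X=\mathbb Z^N$. Consider rules that may know $r$ and $\Gamma$, but see only $Z_s$ and the unordered learning curves.*

*(i) If $\tau>J$ and a rule selects a learning curve $Z_{\widehat\jmath}$, then $|\widehat\jmath-s|\to\infty$ in probability.*

*(ii) If $\tau<J$ and $\rho\ne0$, some rule lists exactly the learning curves $Z_j$ with $r(j-s)=\rho$, with probability tending to one.*

Finally, we consider neighbors chosen one at a time. Call *ordinary neighbors* the $k$ learning curves for which the angle between $\Gamma^{-1/2}Z_j$ and $\Gamma^{-1/2}Z_s$ is smallest.

**Theorem 3.5.** *Assume (A1), (A2) and (A4), with $\mathcal X=\mathbb Z^N$, $\sum_l|r(l)|<\infty$, $0<\tau<\infty$ and $k=n^{o(1)}$. Any predictor that uses only the covariates and the responses of the $k$ ordinary neighbors satisfies*
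$$\liminf\mathrm{MSE}\ge\operatorname{kv}\big(\{l:r(l)\ge\sqrt{1-e^{-2\tau}}\}\big).$$
*The right side equals $\sigma^2$ when $\tau>J_1:=-\frac12\log(1-r_*^2)$, where $r_*=\sup_{l\neq0}r(l)$.*

Thus, under (A3) and for $J_1<\tau<J$, ordinary neighbors give none of the gain from kriging, while jointly selected neighbors give all of it.

## 4. Examples

### 4.1. Product exponential correlation

Let $r(l)=r_\varepsilon(l)=\rho^{|l_1|+\dots+|l_N|}$ on the full lattice, with $0<\rho<1$. The spectral density factorizes, and

$$J=-\frac N2\log(1-\rho^2)=NJ_1,\qquad \sigma_K^2=\sigma^2\Big(\frac{1-\rho^2}{1+\rho^2}\Big)^N.$$

Take $N=2$ and $\rho=0.8$, and let $d/\log n$ have a limit in $[0.98,1.95]$. Ordinary neighbors cannot improve on $\sigma^2$, whereas the error of (2.5) approaches $\sigma_K^2\approx0.048\,\sigma^2$.

### 4.2. Gaussian correlation

Let $N=2$ and $r(l)=\exp(-|l|^2/a^2)$. Jacobi's triple product gives

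$$J=-\sum_{j\ge1}\log(1-e^{-2j/a^2}),\qquad J_1=-\tfrac12\log(1-e^{-2/a^2}).$$

The simulations in [4] use $a=3$ for the field that drives the curves and $a=5$ for the errors. For these two correlations, (A3) holds with $\psi(x)=|x|^{9/25}$, and $J\approx5.72$, $J_1\approx0.81$. Joint selection therefore reaches the kriging variance with about one seventh of the measurements that ordinary neighbors need to gain anything. The curves simulated in [4] have one degree of freedom and are not Gaussian, so our theorems do not explain the particular numbers reported there.

### 4.3. A random split

Let $N=1$ and $r(l)=r_\varepsilon(l)=\rho^{|l|}$, and retain each node independently with probability $q<1$. By the Markov property, cutting a set at a gap of length $l$ gives $W=-\frac12\log(1-\rho^{2l})$. By Lemma A.2, $\mathcal C_t$ is therefore the maximal run around $0$ whose gaps satisfy $\rho^{2l}\ge1-e^{-2t}$. Hence

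$$v(t)=\sigma^2E\,\frac{(1-a_-)(1-a_+)}{1-a_-a_+},\qquad a_\pm=\rho^{2l_\pm}\mathbf 1\{\rho^{2l_\pm}\ge1-e^{-2t}\},$$

where $l_-$ and $l_+$ are independent geometric variables on $\{1,2,\dots\}$ with parameter $q$. The single jump of the full lattice becomes a staircase with infinitely many steps.

## 5. Conclusion

In the Gaussian model studied here, a curve both enters the regression function and identifies its spatial neighbors. The second role appears when the number of measurements reaches the order $\log n$, and (3.1) gives its value for prediction. At an independent new site, no predictor has error below $\sigma^2$. So, at continuity points of $v$, the difference $\sigma^2-v(\tau)$ is also the largest asymptotic amount by which the expected validation error of a coordinate-free method can fall below that bound.

We have not determined the limit at the jumps of $v$, and we have not treated non-separable or non-Gaussian curves. The search in (2.4) examines $O(n^k)$ sets. We do not know whether a substantially faster method reaches the threshold $J$.

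## APPENDIX

### Proofs section

Put $\zeta_i=\Gamma^{-1/2}Z_i$. The $d$ coordinates of $\zeta$ are independent scalar Gaussian fields with correlation $r$. By (A1), $r$ and $r_\varepsilon$ are square summable, and every $R_B$ has its spectrum in $[c_0,1/c_0]$.

For a partition $\mathcal P$ of $B$, let $R^{\mathcal P}$ be the block diagonal part of $R_B$. Since $\operatorname{tr}((R^{\mathcal P})^{-1}R_B)=|B|$,

$$W(\mathcal P)=D\big(\mathcal N(0,R_B)\,\|\,\mathcal N(0,R^{\mathcal P})\big). \tag{A.1}$$

If $\mathcal Q$ is coarser than $\mathcal P$, the definition gives

$$W(\mathcal P)=W(\mathcal Q)+\sum_{A\in\mathcal Q}W(\mathcal P|_A). \tag{A.2}$$

These identities and the next lemma apply to any stationary covariance whose spectral density is bounded above and away from zero.

**Lemma A.1.** *There is a constant $C$, depending only on the spectral bounds, such that*
$$C^{-1}\sum r(i-j)^2\le W(\mathcal P)\le C\sum r(i-j)^2,$$
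*where the sums run over the pairs $i,j$ lying in different blocks of $\mathcal P$.*

*Proof.* The eigenvalues $\mu_a$ of $(R^{\mathcal P})^{-1/2}R_B(R^{\mathcal P})^{-1/2}$ lie in $[c_0^2,c_0^{-2}]$. By (A.1), $W(\mathcal P)=\frac12\sum(\mu_a-1-\log\mu_a)$. This is comparable to $\sum(\mu_a-1)^2$, and hence to the squared Frobenius norm of $R_B-R^{\mathcal P}$. ∎

**Lemma A.2.** *The maximal $t$-rigid subsets of a finite set partition it. Any family $\mathcal P$ of $j\ge2$ of them satisfies $W(\mathcal P)<t(j-1)$. Consequently, the union of two $t$-rigid sets $A,B$ is $t$-rigid if they intersect, or if they are disjoint and $W(\{A,B\})\ge t$.*

*Proof.* Let $F(A)=-\frac12\log\det R_A-t(|A|-1)$. A set $B$ is rigid exactly when $F(B)\ge\sum_{A\in\mathcal P}F(A)$ for all its partitions $\mathcal P$. The Hadamard–Fischer inequality gives $F(A\cup B)+F(A\cap B)\ge F(A)+F(B)$ for intersecting sets.

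Among the partitions of the given set that maximize $\sum F(A)$, take one with the fewest blocks. Its blocks are rigid. Merging $j\ge2$ blocks strictly decreases the sum, which is the stated inequality for $W$.

Suppose a rigid subset $B$ meets exactly the blocks $A_1,\dots,A_j$. Adding them to $B$ one at a time gives

$$F(A_1\cup\dots\cup A_j)\ge F(B)+\sum_a\big[F(A_a)-F(A_a\cap B)\big]\ge\sum_aF(A_a).$$

Hence $j=1$, and the blocks are the maximal rigid subsets. For the last assertion, apply this to $A\cup B$. ∎

The next lemma converts relative entropy into leave-one-out error. Its first step is a form of the reverse logarithmic Sobolev inequality [3].

**Lemma A.3.** *Let $\gamma$ be a nondegenerate Gaussian law on $\mathbb R^V$, and let $\nu$ be a finite mixture of such laws. Let $\gamma_u,\nu_u$ be their convolutions with $\mathcal N(0,u\,\mathrm{Id})$. Let $\ell_a(y_{-a})$ and $v_a$ be the conditional mean and variance of $y_a$ given the other coordinates under $\gamma_u$, and suppose $v_a\le1$ for all $a$. Then, for $y\sim\nu_u$,*
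$$\sum_aE\big(E[y_a\mid y_{-a}]-\ell_a(y_{-a})\big)^2\le\frac2uD(\nu\|\gamma).$$

*Proof.* Write $y=x+\sqrt u\,\xi$ with $\xi$ standard normal. Differentiating the convolutions gives

$$\nabla\log(\nu_u/\gamma_u)(y)=u^{-1}\big(E_\nu[x\mid y]-E_\gamma[x\mid y]\big).$$

Under $\gamma$, the law of $x$ given $y$ is Gaussian with covariance at most $u\,\mathrm{Id}$. The variational formula for relative entropy, applied to linear functions, yields

$$|E_\nu[x\mid y]-E_\gamma[x\mid y]|^2\le2u\,D\big(\nu(\cdot\mid y)\,\|\,\gamma(\cdot\mid y)\big).$$

By the chain rule, the $\nu_u$-mean of the last divergence is at most $D(\nu\|\gamma)$. Therefore $E|\nabla\log(\nu_u/\gamma_u)|^2\le2D(\nu\|\gamma)/u$.

Finally, $E[\partial_a\log\nu_u\mid y_{-a}]=0$ and $\partial_a\log\gamma_u=-(y_a-\ell_a)/v_a$. Thus

$$E[y_a\mid y_{-a}]-\ell_a=v_a\,E[\partial_a\log(\nu_u/\gamma_u)\mid y_{-a}],$$

and Jensen's inequality completes the proof. ∎

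### Proof of Theorem 3.1

The upper bound follows from Theorem 3.2, proved below, with $\widehat m=m$ and $\widehat\Gamma=\Gamma$. For the lower bound, we reveal the rigid pieces to the predictor and show that it can learn essentially nothing more about the errors.

Take $\sigma=1$ and fix $t<t_1<\tau$. Giving the predictor further independent coordinates of $\zeta$ can only help it, so we may assume $d=\lfloor(\log n)/t_1\rfloor$. We condition on $\mathcal X$. All estimates below are uniform in $\mathcal X$. Fix $\kappa>0$. The constants $\delta$, then $L$, then $\theta$ and $K$, will be chosen in that order.

*Step 1. Shuffling the rigid pieces.* Tile $\mathbb Z^N$ with cubes of side $L$. The nonempty intersections of $V$ with these cubes are the *cells*, and they form a partition $\mathcal K$ of $V$. The maximal $t$-rigid subsets of the cells are the *pieces*, and they form a finer partition $\mathcal P$.

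Two cells have the same *type* if they differ by a translation in $KL\mathbb Z^N$. The number of types is bounded. For a type $\omega$, let $n_\omega$ be the number of its cells, $B_\omega$ one of them, and $\mathcal P_\omega$ the partition of $B_\omega$ into pieces.

For each type and each piece of $B_\omega$, permute the $n_\omega$ translates of that piece uniformly at random. Take these permutations independent of each other and of the fields. They define a random permutation $\pi$ of $V$ that moves every piece by a translation. For a field $G$, write $G^\pi_a=G_{\pi(a)}$, and put $\mathcal O=(\zeta^\pi,U^\pi)$.

For a coordinate-free predictor, $\widehat Y_{\pi(a)}-m(X_{\pi(a)},Z_{\pi(a)})$ is a function of $\mathcal O$ and $\varepsilon^\pi_{-a}$. Hence

$$E\sum_{i\in V}(Y_i-\widehat Y_i)^2\ge\sum_{a\in V}E\operatorname{Var}(\varepsilon_a^\pi\mid\mathcal O,\varepsilon^\pi_{-a}). \tag{A.3}$$

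Let $u=c_0/2$, and write $\varepsilon=\eta+\sqrt u\,\xi$. Here $\xi$ is standard white noise and $\eta$ is an independent Gaussian field with spectral density $f_\varepsilon-u$. Let $\gamma$ be the product over $A\in\mathcal P$ of the laws of $\eta_A$. This law is invariant under $\pi$. Define

$$\Delta=E\,D\big(\mathcal L(\eta^\pi\mid\mathcal O)\,\|\,\gamma\big).$$

Apply Lemma A.3 conditionally on $\mathcal O$. Then $\ell_a$ is the kriging predictor of $\varepsilon_a$ from the rest of its piece, and $v_a$ is the corresponding kriging variance. Since $\pi$ translates pieces, $E(\varepsilon_a^\pi-\ell_a(\varepsilon^\pi_{-a}))^2=v_a$. By Pythagoras' theorem and (A.3),

$$E\sum_{i\in V}(Y_i-\widehat Y_i)^2\ge\sum_{a\in V}v_a-\frac{2\Delta}u.$$

The piece containing $a$ is a $t$-rigid subset of $\mathcal X$. By stationarity, the mean of $\sum_av_a$ over $\mathcal X$ is therefore at least $qn\,v(t)$. As $\kappa$ is arbitrary, it suffices to prove that, for large $\mathbf n$,

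$$\Delta\le4\kappa n. \tag{A.4}$$

*Step 2. Auxiliary copies of the error.* Define $W_\eta$ from the covariance of $\eta$, whose off-diagonal entries are $r_\varepsilon(i-j)$. Let $B$ be a union of $j$ pieces of one cell. Lemma A.2 gives $W(\mathcal P|_B)\le t(j-1)$. We claim that

$$W_\eta(\mathcal P|_B)\le C_\kappa(j-1)+\kappa|B|, \tag{A.5}$$

with $C_\kappa$ independent of $L$.

Indeed, in the upper bound of Lemma A.1, the lags outside a suitable finite set contribute at most $\kappa|B|$. On that finite set, $r_\varepsilon^2$ is at most a constant times $r^2$, because $r(l)=0$ implies $r_\varepsilon(l)=0$ by (A3). The lower bound of Lemma A.1 for $W$ now gives (A.5). If all pieces are singletons, then $|B|=j$, and (A.5) follows from Lemma A.1 without (A3). This is the only use of (A3) in the lower bound.

Choose $\delta>0$ with $t/t_1+\delta C_\kappa\le1-\delta$. Put $d'=\lfloor\delta\log n\rfloor$ and $\mathsf W=dW+d'W_\eta$. For every such $B$,

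$$\mathsf W(\mathcal P|_B)\le(j-1)(1-\delta)\log n+\kappa d'|B|. \tag{A.6}$$

For large $\mathbf n$, the proportion of $i\in\mathcal I_{\mathbf n}$ such that $i$ and $i+l$ lie in different cubes is at most $\min(1,C|l|/L)$. By Lemma A.1 and square summability, we can fix $L$ so that, for large $\mathbf n$,

$$\mathsf W(\mathcal K)\le\kappa d'n. \tag{A.7}$$

Let $\eta^1,\dots,\eta^{d'}$ be independent copies of $\eta$, and let $G=(\zeta,\eta^1,\dots,\eta^{d'})$. Write $I$ for mutual information. Compare the law of $\mathcal O$ given $\pi$ with the law that makes the pieces of $\zeta$ and the sites of $U$ independent. The latter does not depend on $\pi$, so (A.1) and (A2) give

$$I(\pi;\mathcal O)\le dW(\mathcal P)+O(n).$$

Let $\mathcal F_j$ be generated by $\mathcal O$ and the first $j$ shuffled copies. Then

$$I\big(\pi;(\eta^{j+1})^\pi\mid\mathcal F_j\big)=W_\eta(\mathcal P)-E\,D\big(\mathcal L((\eta^{j+1})^\pi\mid\mathcal F_j)\,\|\,\gamma\big)\le W_\eta(\mathcal P)-\Delta,$$

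by convexity of relative entropy. Summing with the chain rule, we obtain

$$d'\Delta\le\mathsf W(\mathcal P)-I(\pi;G^\pi)+O(n). \tag{A.8}$$

*Step 3. Counting false cells.* Call a type frequent if $n_\omega\ge n^{1-\delta}$. For a frequent type, a *tuple* assigns one of the $n_\omega$ cells to each piece of $B_\omega$. Reading each piece of $G$ from its assigned cell produces an array indexed by $B_\omega$.

Call the tuple *typical* if the two empirical second-moment matrices of this array, over the $d$ coordinates of $\zeta$ and over the $d'$ copies of $\eta$, are entrywise within $\theta$ of the covariance matrices of a true cell. Let $\widehat p_\omega$ be the proportion of typical tuples. It is the same for $G$ and for $G^\pi$.

Grouping the pieces that are read from the same cell defines a partition $\mathcal Q$ of $B_\omega$, coarser than $\mathcal P_\omega$. Each coordinate of $\zeta$ in the array has a covariance $\Sigma$ that agrees with $R_{B_\omega}$ within the blocks of $\mathcal Q$. Distinct cells of one type are at distance at least $(K-1)L$. Hence $\Sigma\to R^{\mathcal Q}$, uniformly, as $K\to\infty$.

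If $S$ is the empirical second-moment matrix, the log-likelihood ratio of these $d$ coordinates against those of a true cell is

$$\frac d2\Big[\log\det R_{B_\omega}-\log\det\Sigma+\operatorname{tr}\big((R_{B_\omega}^{-1}-\Sigma^{-1})S\big)\Big].$$

At $S=R_{B_\omega}$ and $\Sigma=R^{\mathcal Q}$, this equals $-dW(\mathcal Q)$. The same computation applies to the copies of $\eta$. There are finitely many cell shapes, and $d/d'$ is bounded. So, for $\theta$ small and $K$ large, the full likelihood ratio is at most $\exp(-\mathsf W(\mathcal Q)+\kappa d')$ on the event that the tuple is typical. The probability of that event has the same bound.

The proportion of tuples that induce $\mathcal Q$ is at most $n_\omega^{|\mathcal Q|-|\mathcal P_\omega|}$. By (A.2) and (A.6),

$$\mathsf W(\mathcal P_\omega)-\mathsf W(\mathcal Q)\le(|\mathcal P_\omega|-|\mathcal Q|)\log n_\omega+\kappa d'|B_\omega|.$$

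Summing over $\mathcal Q$ gives

$$e^{\mathsf W(\mathcal P_\omega)}\,E\,\widehat p_\omega\le C_L\,e^{2\kappa d'|B_\omega|}. \tag{A.9}$$

*Step 4. The information about the shuffle.* For a possible value $\pi'$ of $\pi$, let $N_\omega(\pi')$ be the number of cells of type $\omega$ on which the array $G^\pi\circ\pi'^{-1}$ is typical. Put

$$T(\pi')=\sum_\omega\mathsf W(\mathcal P_\omega)N_\omega(\pi').$$

Here and below, $\omega$ runs over the frequent types. The variational formula, applied to the posterior law of $\pi$, gives

$$I(\pi;G^\pi)\ge E\,T(\pi)-E\log E_{\pi'}e^{T(\pi')},$$

where $\pi'$ is an independent copy of $\pi$.

A true cell is typical with probability tending to one, by the law of large numbers. The types that are not frequent contain $O(n^{1-\delta})$ cells. Hence (A.2) and (A.7) give

$$E\,T(\pi)\ge\mathsf W(\mathcal P)-\kappa d'n-o(n\log n).$$

The law of a uniform permutation of $b$ objects is at most $b^b/b!\le e^b$ times the law of a uniform map of these objects to themselves. There are at most $n$ pieces. Under uniform maps, the cells receive independent uniform tuples. Therefore

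$$E_{\pi'}e^{T(\pi')}\le e^n\prod_\omega\big(1+e^{\mathsf W(\mathcal P_\omega)}\widehat p_\omega\big)^{n_\omega}.$$

By Jensen's inequality and (A.9), the expected logarithm of the right side is at most $2\kappa d'n+O(n)$. Thus

$$I(\pi;G^\pi)\ge\mathsf W(\mathcal P)-3\kappa d'n-o(n\log n).$$

Together with (A.8), this yields $\Delta\le3\kappa n+o(n)$, which proves (A.4). ∎

### Proof of Theorem 3.2

Let $R^*$ and $W^*$ denote $\widehat R$ and $\widehat W$ computed with the true $\Gamma$.

**Lemma A.4.** *Fix $k$ and $0<t'<t''$. There is an $L$ such that, for all large $d$,*
$$P\big(W^*(\mathcal P)\ge(j-1)t''\big)\le e^{-(j-1)t'd}$$
*whenever $\mathcal P$ partitions at most $k+1$ sites into $j\ge2$ blocks at mutual distances greater than $L$.*

*Proof.* Let $P_0$ be the law under which the blocks are independent, with unchanged marginals. We first recall Wilks' factorization. Order the vectors $\zeta_i$ block by block. Consider one with $a$ predecessors, of which $b\ge1$ lie in earlier blocks. Divide its squared distance to the span of all its predecessors by its squared distance to the span of those in its own block. Under $P_0$, this ratio has the $\mathrm{Beta}((d-a)/2,b/2)$ law, independently of the predecessors.

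The product of these ratios is $e^{-2W^*(\mathcal P)}$. Since $a\le k$, each ratio has a moment of order $-(d-k-1)/2$ equal to

$$\frac{\mathrm B((k+1-a)/2,\,b/2)}{\mathrm B((d-a)/2,\,b/2)}=O(d^{k/2}).$$

Markov's inequality gives $P_0(W^*(\mathcal P)\ge x)\le d^{C_k}e^{-(d-k-1)x}$.

Choose $p>1$ with $(1-1/p)t''>t'$. For one coordinate of $\zeta$, the $L^p(P_0)$ norm of $dP/dP_0$ tends to one as $L\to\infty$. The convergence is uniform, since $r(l)\to0$ and all spectra lie in $[c_0,1/c_0]$. For $d$ coordinates, the norm is thus at most $e^{\kappa d}$, with $\kappa$ as small as we wish. Hölder's inequality gives $P(\cdot)\le e^{\kappa d}P_0(\cdot)^{1-1/p}$, and the lemma follows. ∎

*Admissible sets are local.* Fix $k$. By (A5), there is a random $e=o_P(1)$ such that $(1-e)R^*_B\preceq\widehat R_B\preceq(1+e)R^*_B$ for all $B$ simultaneously. Hence $\widehat W-W^*=o_P(1)$ uniformly over all partitions of at most $k+1$ sites. By the law of large numbers, also

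$$\widehat R_{s+l,s+l'}\to r(l-l')\quad\text{in probability, for fixed }l,l'. \tag{A.10}$$

Take $\tau<t'<t''<\tau+1/k$, and take $L$ from Lemma A.4. Join two sites of a set $B$ if their distance is at most $L$. At most $Cn^{j-1}$ subsets of $\mathcal I_{\mathbf n}$ contain $s$, have at most $k+1$ sites, and have $j$ connected components. Apply (2.4) to the partition into components. The probability that some admissible set is disconnected is then at most

$$o(1)+C\sum_{j=2}^{k+1}(ne^{-t'd})^{j-1}=o(1).$$

So, with probability tending to one, every admissible set lies within distance $kL$ of $s$.

Let $Q(B,\lambda)=\sum_{i,j\in B}\lambda_i\lambda_jr_\varepsilon(i-j)$. By (A.10), (A3) and the bound on the weights, $\widehat Q-Q=o_P(1)$ uniformly over all the pairs $(B,\lambda)$ in the minimization.

*Rigid sets are admissible.* Fix $t>\tau$ and an integer $b$. Let $\Lambda_b$ be the union of the $t$-rigid subsets of $(\mathcal X-s)\cap[-b,b]^N$ that contain $0$. It is $t$-rigid by Lemma A.2. Its law does not depend on $\mathbf n$, and $E\operatorname{kv}(\Lambda_b)\downarrow v(t)$ as $b\to\infty$.

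The set $\Lambda_b$ takes finitely many values. Let $k$ be so large that $\tau+1/k<t$, that each of these values has at most $k+1$ sites, and that its kriging weights have $\ell^1$ norm at most $k$. By (A.10), $s+\Lambda_b$ is admissible with probability tending to one. Consequently

$$\sigma^2Q(\widehat B,\widehat\lambda)\le\operatorname{kv}(\Lambda_b)+o_P(1).$$

The pair $(\widehat B,\widehat\lambda)$ is independent of $\varepsilon$, and $Q\le(1+k)^2$. Hence

$$\limsup_{\mathbf n}E\Big(\sum_{j\in\widehat B}\widehat\lambda_j\varepsilon_j\Big)^2=\limsup_{\mathbf n}\sigma^2E\,Q(\widehat B,\widehat\lambda)\le E\operatorname{kv}(\Lambda_b).$$

Finally,

$$\widehat Y_s^{(k)}-Y_s=\sum_{j\in\widehat B}\widehat\lambda_j\varepsilon_j+\sum_{j\in\widehat B}\widehat\lambda_j(m-\widehat m)(X_j,Z_j).$$

The last sum is bounded. By locality and (A5), it tends to zero in probability, and hence in $L^2$. Let $k\to\infty$, then $b\to\infty$, then $t\downarrow\tau$. ∎

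### Proof of Theorem 3.3

The Szegő–Helson–Lowdenslager theorem [15] states that a stationary scalar Gaussian field with spectral density $f$ has conditional variance $\exp\int\log f=e^{-2J}$ given its lexicographic past. Write $\det R_B$ as a product of successive conditional variances in lexicographic order. This gives

$$-\tfrac12\log\det R_B\le(|B|-1)J\ \text{ for all }B,\qquad -\frac{\log\det R_B}{2|B|}\to J\ \text{ along growing cubes}. \tag{A.11}$$

(i) Take $J<t<\tau$. By (A.11), applied to the partition into singletons, only singletons are $t$-rigid. Thus $v(t)=\sigma^2$. As noted after (A.5), the lower bound of Theorem 3.1 then holds without (A3). The predictor $m(X_s,Z_s)$ has error $\sigma^2$, so $\mathcal R_{\mathbf n}\to\sigma^2$.

(ii) Take $\tau<t<J$. By (A.11) and Lemma A.2, the maximal rigid subsets of a large cube are not all singletons. By Lemma A.2 again, belonging to a common rigid set is an equivalence relation on $\mathbb Z^N$, and it is translation invariant. The class $H=\mathcal C_t$ of $0$ is therefore a nontrivial subgroup, hence infinite. Every finite subset of $H$ is contained in a rigid subset of $H$.

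Suppose that $r(l)\ne0$ for some $l\notin H$. For a rigid $A\subset H$, the rigid sets $A$ and $A+l$ are disjoint. Lemma A.1 gives

$$W(\{A,A+l\})\ge C^{-1}|A|\,r(l)^2.$$

For large $A$ this exceeds $t$. Then $A\cup(A+l)$ is rigid, which contradicts $l\notin H$.

Hence $r$ vanishes outside $H$, and so does $r_\varepsilon$ by (A3). The errors on $H$ are thus independent of all the others, and $v(t)=\operatorname{kv}(H)=\sigma_K^2$. Theorem 3.1 gives $\limsup\mathcal R_{\mathbf n}\le\sigma_K^2$. Conversely, by (A2), no predictor has error below $\sigma_K^2$, even if it knows the coordinates.

(iii) Take $\tau<t<J$ and $l\ne0$ with $r_\varepsilon(l)\ne0$. By the proof of (ii), some finite $t$-rigid set contains $0$ and $l$. It is contained in $\mathcal X$ with positive probability. Hence $v(t)<\sigma^2$, and Theorem 3.1 applies. ∎

### Proof of Corollary 3.4

(i) Attach artificial responses $Y_i=\varepsilon_i$, with $\sigma=1$ and $r_\varepsilon(l)=2^{-|l_1|-\dots-|l_N|}$. Put $a=E\,r_\varepsilon(\widehat\jmath-s)$. The coordinate-free predictor $aY_{\widehat\jmath}$ has error $1-a^2$. Theorem 3.3(i) forces $a\to0$. Since $r_\varepsilon$ is positive everywhere, the claim follows.

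(ii) Take $\tau<t<J$. By the proof of Theorem 3.3(ii), the finite set $\{0\}\cup\{l:r(l)=\rho\}$ lies in a $t$-rigid set $\Lambda$. Fix a large $k$. By the proof of Theorem 3.2, with probability tending to one, $s+\Lambda$ is admissible and all admissible sets lie within a fixed distance of $s$.

Let $2\theta>0$ be the distance from $\rho$ to the other values of $r$. List the learning curves that belong to an admissible set and satisfy $|R^*_{sj}-\rho|<\theta$. By (A.10), this list is correct with probability tending to one. ∎

### Proof of Theorem 3.5

Put $\rho_\tau=\sqrt{1-e^{-2\tau}}$ and $S=\{l:r(l)\ge\rho_\tau\}$. Choose $0<\rho<\rho_\tau$ such that $r$ takes no value in $[\rho,\rho_\tau)$. We first show that, with probability tending to one, at least $k$ learning curves have cosine greater than $\rho$ with $\zeta_s$.

For a fixed direction, each $\zeta_j$ has cosine greater than $\rho$ with probability $p=(1-\rho^2)^{d/2+o(d)}$, the measure of a spherical cap. Thus $np\ge n^{2\delta}$ for some $\delta>0$ and all large $\mathbf n$.

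Count the sites $j$ with $|j-s|>b$ for which this happens. By Gebelein's inequality [12] in its vector form, any functions of $\zeta_j$ and $\zeta_{j'}$ have correlation at most $|r(j-j')|$. The count therefore has mean $(1-o(1))np$ and variance at most $np\sum_l|r(l)|$. By Chebyshev's inequality, it is smaller than $k$ with probability at most $n^{-\delta}$.

The same bound would hold for the direction of $\zeta_s$ if $\zeta_s$ were independent of these sites. By (A.1) and Lemma A.1, the true joint law has relative entropy at most $Cd\sum_{|l|>b}r(l)^2$ with respect to that independent law. The data processing inequality then bounds the true probability of failure by

$$\frac{\log2+Cd\sum_{|l|>b}r(l)^2}{\delta\log n}.$$

Letting $\mathbf n\to\infty$ and then $b\to\infty$ proves the claim.

For fixed $l\notin S$, the cosine between $\zeta_s$ and $\zeta_{s+l}$ converges in probability to $r(l)<\rho$. So, for each $b$, the ordinary neighbors lie in $s+(S\cup\{|l|>b\})$ with probability tending to one. They are selected independently of $\varepsilon$, and hence

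$$\liminf\mathrm{MSE}\ge\operatorname{kv}(S\cup\{|l|>b\}).$$

Let $e$ be the kriging residual of $\varepsilon_0$ from the finite set $S\setminus\{0\}$. Since $f_\varepsilon\ge c_0$,

$$\operatorname{kv}(S)-\operatorname{kv}(S\cup\{|l|>b\})\le\frac1{c_0\sigma^2}\sum_{|l|>b}\operatorname{Cov}(e,\varepsilon_l)^2,$$

which tends to zero as $b\to\infty$. This proves the inequality. If $\tau>J_1$, then $S=\{0\}$ and $\operatorname{kv}(S)=\sigma^2$. ∎
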